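# SHARP STEP SIZES BEYOND $2\alpha$ IN A VISCOSITY METHOD FOR QUASI VARIATIONAL INCLUSION AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petrot, Wangkeeree and Kumam approximated a common solution of a fixed point problem for a nonexpansive mapping and of the inclusion $0\in Ax+Mx$ in a Hilbert space, where $A$ is $\alpha$-inverse-strongly monotone and $M$ is maximal monotone. Each iteration of their viscosity method makes two forward-backward steps of equal size $\lambda<2\alpha$. Keeping their other assumptions, we prove that positive step sizes $\lambda,\mu$, used in this order, give strong convergence to the solution for all data if and only if $\lambda<2\alpha$ and $(\lambda-\alpha)^2+(\mu-\alpha)^2\le2\alpha^2$. With $m\ge2$ steps per iteration, the longest step compatible with such convergence has exact order $\alpha m^{3/8}$. If $M$ is restricted to subdifferentials, it equals $(1+\sqrt m)\alpha$. The mapping $A$ is never assumed to be a gradient.

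**Key Words and Phrases**: Variational inclusion, nonexpansive mapping, viscosity approximation, forward-backward method, long steps, inverse-strongly monotone mapping.

**2020 Mathematics Subject Classification**: 47H05, 47H09, 47J22, 47J25.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $M:H\to2^H$ is maximal monotone, with resolvents $J_M^\lambda=(I+\lambda M)^{-1}$. The mapping $A:H\to H$ is *$\alpha$-inverse-strongly monotone* for a fixed $\alpha>0$, that is,
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in H.$$
The *quasi variational inclusion problem* asks for $x\in H$ with
$$0\in Ax+Mx. \tag{1.1}$$
We write $VI(H,A,M)$ for its solution set, and $F(S)$ for the fixed point set of a mapping $S$. Two special cases will be important.

(I) Let $M=\partial\varphi$, where $\varphi:H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous. Then (1.1) is the mixed variational inequality
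$$\langle Ax,y-x\rangle+\varphi(y)-\varphi(x)\ge0,\quad\forall y\in H.$$

(II) If $\varphi$ is the indicator function of a nonempty closed convex set $C$, then $J_M^\lambda$ is the metric projection $P_C$. In this case (1.1) is the classical variational inequality, whose solution set is written $VI(C,A)$.

In 2000, Moudafi [10] obtained strong convergence to a fixed point of a nonexpansive mapping $S$ by mixing $S$ with a contraction $f$. In 2007, Yao and Yao [15] approximated points of $F(S)\cap VI(C,A)$ with two projection steps per iteration, and in 2008 Zhang, Lee and Chan [16] treated (1.1) with one resolvent step. In 2011, Petrot, Wangkeeree and Kumam [11] combined these ideas in the scheme
$$\begin{cases}y_n=J_M^\lambda(x_n-\lambda Ax_n),\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nSJ_M^\lambda(y_n-\lambda Ay_n).\end{cases}\tag{1.2}$$
They assumed that $S:H\to H$ is nonexpansive, that $f:H\to H$ is a contraction, that $\Omega:=F(S)\cap VI(H,A,M)\ne\emptyset$, and that the weights $\alpha_n,\beta_n,\gamma_n\in[0,1]$ satisfy

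(i) $\alpha_n+\beta_n+\gamma_n=1$,

(ii) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$,

(iii) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$.

We call these, together with the hypotheses on $A$ and $M$, the *standing assumptions*. By [11, Theorem 3.1], if $0<\lambda<2\alpha$, then $\{x_n\}$ converges strongly to the unique point $p$ with $p=P_\Omega f(p)$.

The bound $2\alpha$ is the usual one in this subject; see, for instance, [14, 15, 16]. The opposite end of the range, where the steps tend to zero, was recently studied for related viscosity schemes by Sulaver [13]. We know of two ways to use prescribed steps longer than $2\alpha$. Giselsson [5] and Giselsson and Moursi [6] allow steps in $(0,4\alpha)$ by under-relaxing the forward-backward mapping. When $A$ is the gradient of a convex function, arbitrarily long steps can be interspersed with short ones. This was shown for $M=0$ by Altschuler and Parrilo [1] (see also Grimmer [7]), and for $M=\partial\varphi$ by Bok and Altschuler [3]. Their proofs use the values of the objective function, which have no counterpart in (1.1).

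Motivated by these works, we ask exactly which step sizes can be used in (1.2) once they are allowed to differ. For $m\ge2$, $x_0\in H$ and $\boldsymbol\lambda_n=(\lambda_{n,1},\dots,\lambda_{n,m})\in(0,\infty)^m$, consider
$$\begin{cases}y_n^0=x_n,\\ y_n^k=J_M^{\lambda_{n,k}}(y_n^{k-1}-\lambda_{n,k}Ay_n^{k-1}),\quad1\le k\le m,\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nSy_n^m.\end{cases}\tag{1.3}$$
Call $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_m)\in(0,\infty)^m$ *admissible* if (1.3) with $\boldsymbol\lambda_n\equiv\boldsymbol\lambda$ converges strongly to $p=P_\Omega f(p)$ for every $H$, every $x_0$ and all data satisfying the standing assumptions. Call it *admissible for subdifferentials* if this holds whenever $M$ is as in (I). The relevant condition is
$$\sum_{k=1}^m(\lambda_k-\alpha)^2\le m\alpha^2. \tag{1.4}$$

We reduce admissibility, for every $m$, to a finite-dimensional criterion (Theorems 3.1 and 3.2), and then prove the following.

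- A pair is admissible if and only if $\lambda_1<2\alpha$ and (1.4) holds (Theorem 3.3). The theorem of [11] is the diagonal of this region, which also contains $(\alpha,(1+\sqrt2)\alpha)$.
- If $\lambda_1,\dots,\lambda_{m-1}<2\alpha$, then (1.4) is necessary and sufficient for admissibility for subdifferentials. The longest step in any $m$-tuple admissible for subdifferentials is $(1+\sqrt m)\alpha$ (Theorem 3.5).
- For general $M$, the supremum of the steps in admissible $m$-tuples lies between $\frac25(m-1)^{3/8}\alpha$ and $40m^{3/8}\alpha$ (Theorem 3.6).

Thus arbitrarily long steps require neither a gradient structure nor under-relaxation of the inner steps. These results concern the range of convergence, and we make no claim of a faster rate.

The use of Gram matrices and extension theorems comes from the performance estimation method of Drori and Teboulle [4] and of Ryu, Taylor, Bergeling and Giselsson [12]. The last part of the proof of Theorem 3.1 is a variant of an argument of Maingé [8, 9].

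## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence, and $t^+=\max\{t,0\}$. Put $T_\lambda=J_M^\lambda(I-\lambda A)$. The following facts can be found in [2].

**Lemma 2.1.**

(1) *Every monotone subset of $H\times H$ lies in the graph of a maximal monotone mapping.*

(2) *An $\alpha$-inverse-strongly monotone mapping from a subset of $H$ into $H$ extends to such a mapping on $H$. (This is Kirszbraun's theorem applied to $I-2\alpha A$.)*

(3) *The set $VI(H,A,M)$ is closed and convex, and equals $F(T_\lambda)$ for every $\lambda>0$. If $y_n\rightharpoonup y$, $w_n\in(A+M)y_n$ and $w_n\to0$, then $y\in VI(H,A,M)$.*

(4) *If $S:H\to H$ is nonexpansive, then $F(S)$ is closed and convex. If moreover $y_n\rightharpoonup y$ and $y_n-Sy_n\to0$, then $y\in F(S)$.*

(5) *Let $\emptyset\ne Z\subset H$. If $\{\|x_n-z\|\}$ converges for each $z\in Z$ and all weak cluster points of $\{x_n\}$ lie in $Z$, then $\{x_n\}$ converges weakly to a point of $Z$.*

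Replacing $(A,M,\lambda)$ by $(\alpha A,\alpha M,\lambda/\alpha)$ does not change $T_\lambda$. **In the rest of this section, and in the proofs of Section 3, we therefore take $\alpha=1$.**

**Definition 2.2.** Let $\boldsymbol\lambda\in(0,\infty)^m$. A *chain* for $\boldsymbol\lambda$ consists of vectors $v_0,\dots,v_m$, $a_0,\dots,a_{m-1}$, $u_1,\dots,u_m$ of a real Hilbert space such that, for all indices in these ranges,
$$v_k=v_{k-1}-\lambda_k(a_{k-1}+u_k), \tag{2.1}$$
$$\langle a_i-a_k,v_i-v_k\rangle\ge\|a_i-a_k\|^2,\qquad\langle u_i-u_k,v_i-v_k\rangle\ge0. \tag{2.2}$$
The chain is *constant* if $v_0=\dots=v_m$, and *centred* if
$$\langle a_k,v_k\rangle\ge\|a_k\|^2,\qquad\langle u_k,v_k\rangle\ge0. \tag{2.3}$$
A *convex chain* is a centred chain for which there are numbers $\varphi_1,\dots,\varphi_m$ with
$$0\le\varphi_k\le\langle u_k,v_k\rangle,\qquad\varphi_i\ge\varphi_k+\langle u_k,v_i-v_k\rangle. \tag{2.4}$$
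Let $\Lambda_m$ be the set of all $\boldsymbol\lambda$ for which every centred chain with $\|v_m\|\ge\|v_0\|$ is constant. Define $\Lambda_m^\partial$ in the same way using convex chains.

Chains record forward-backward steps. Indeed, let $p\in VI(H,A,M)$, $y^0\in H$ and $y^k=T_{\lambda_k}y^{k-1}$, and put
$$v_k=y^k-p,\qquad a_k=Ay^k-Ap,\qquad u_k=\frac{y^{k-1}-y^k}{\lambda_k}-a_{k-1}. \tag{2.5}$$
Since $u_k-Ap\in My^k$ and $-Ap\in Mp$, this is a centred chain. If $M=\partial\varphi$, it is a convex chain, with $\varphi_k=\varphi(y^k)-\varphi(p)+\langle Ap,y^k-p\rangle$.

For any chain and $1\le k\le m$, we write
$$c_k=\lambda_k(2-\lambda_k),\qquad s_k=a_{k-1}+u_k,\qquad q_k=c_k\|a_{k-1}\|^2+\lambda_k^2\|u_k\|^2.$$
Thus (1.4) reads $\sum_kc_k\ge0$. For $1\le k\le m-1$, we also write
$$d_k=a_k-a_{k-1},\qquad r_k=a_k+u_k=s_k+d_k,\qquad\sigma_k=-\lambda_k\langle d_k,s_k\rangle-\|d_k\|^2.$$
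By (2.1) and (2.2), $\sigma_k\ge0$.

In the next lemma, (2.6) is the usual energy identity and (2.7) gives the familiar monotonicity of residuals for short steps. Identity (2.8) is what allows a short step to compensate for a later long one.

**Lemma 2.3.** *Every chain satisfies, for $1\le k\le m$,*
$$\|v_{k-1}\|^2-\|v_k\|^2=q_k+2\lambda_k\big(\langle a_{k-1},v_{k-1}\rangle-\|a_{k-1}\|^2\big)+2\lambda_k\langle u_k,v_k\rangle, \tag{2.6}$$
*and, for $1\le k\le m-1$,*
$$\|s_{k+1}\|^2\le\|r_k\|^2\le\|s_k\|^2-\frac{2-\lambda_k}{\lambda_k}\|d_k\|^2, \tag{2.7}$$
$$q_k=c_k\|a_k\|^2+\|(2-\lambda_k)d_k+\lambda_ku_k\|^2+2(2-\lambda_k)\sigma_k. \tag{2.8}$$

*Proof.* Taking squared norms in $v_k+\lambda_ku_k=v_{k-1}-\lambda_ka_{k-1}$ gives (2.6).

Since $u_k-u_{k+1}=r_k-s_{k+1}$, (2.2) gives $\langle r_k-s_{k+1},s_{k+1}\rangle\ge0$. This proves the first inequality in (2.7). The second follows from $r_k=s_k+d_k$ and $\langle d_k,s_k\rangle\le-\|d_k\|^2/\lambda_k$.

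Finally, substitute $a_k=a_{k-1}+d_k$ in (2.8). The first two terms on its right side add up to
$$q_k+2c_k\langle d_k,s_k\rangle+2(2-\lambda_k)\|d_k\|^2=q_k-2(2-\lambda_k)\sigma_k.\qquad\square$$

**Lemma 2.4.** *Let $\lambda_1,\dots,\lambda_{m-1}<2$. Suppose that a chain satisfies $u_m=0$, $q_k=c_k\|a_k\|^2$ for $1\le k\le m-1$, and $\langle a_k,v_k\rangle=\|a_k\|^2$ for $k=0,1$. Then it is constant.*

*Proof.* Let $1\le k\le m-1$. By (2.8), we have $\lambda_ku_k=-(2-\lambda_k)d_k$ and $\sigma_k=0$. The first equality gives $\lambda_ks_k=\lambda_ka_k-2d_k$, so the second becomes
$$\lambda_k\langle d_k,a_k\rangle=\|d_k\|^2.$$
If $u_{k+1}=0$, then
$$0\le\langle u_k-u_{k+1},v_k-v_{k+1}\rangle=\lambda_{k+1}\langle u_k,a_k\rangle.$$
Hence $\langle d_k,a_k\rangle\le0$, and so $d_k=u_k=0$. By backward induction, all $u_k$ vanish and all $a_k$ equal $a_0$. Finally,
$$\lambda_1\|a_0\|^2=\langle a_0,v_0\rangle-\langle a_1,v_1\rangle=0.$$
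Thus the chain is constant. $\square$

**Lemma 2.5.** *Let $K$ be a compact subset of $\Lambda_m$, or of $\Lambda_m^\partial$ if $M=\partial\varphi$. Let $\boldsymbol\lambda_n\in K$ and $p\in VI(H,A,M)$. For $x_n\in H$, put $y_n^0=x_n$ and $y_n^k=T_{\lambda_{n,k}}y_n^{k-1}$.*

(1) *We have $\|y_n^m-p\|\le\|x_n-p\|$.*

(2) *If $\{x_n\}$ is bounded and $\|x_n-p\|^2-\|y_n^m-p\|^2\to0$, then $y_n^k-x_n\to0$ for each $k$, and every weak cluster point of $\{x_n\}$ lies in $VI(H,A,M)$.*

*Proof.* Part (1) follows by applying Definition 2.2 to the chain (2.5).

For (2), observe that a centred chain satisfies $\|a_{k-1}\|\le\|v_{k-1}\|$ and
$$\|v_k\|\le\|v_k+\lambda_ku_k\|\le(1+\lambda_k)\|v_{k-1}\|.$$
The steps are bounded and bounded away from zero. Hence the chains (2.5) starting at $y^0=x_n$ are uniformly bounded. In the convex case, so are the numbers $\varphi_k$, by (2.4).

Every subsequence therefore has a further subsequence along which these numbers, the tuples $\boldsymbol\lambda_n$ and the Gram matrices of the chains converge. The limit matrix is positive semidefinite, so it is the Gram matrix of vectors in a Euclidean space. Conditions (2.1)–(2.4) are closed conditions on these data, since (2.1) says that a certain squared norm vanishes. The limit is thus a centred (respectively, convex) chain for a tuple in $K$, with $\|v_m\|=\|v_0\|$. It must be constant. This proves that $y_n^k-x_n\to0$.

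Finally,
$$\lambda_{n,1}^{-1}(x_n-y_n^1)+Ay_n^1-Ax_n\in(A+M)y_n^1,$$
and the left side tends to zero. Lemma 2.1(3) completes the proof. $\square$

**Lemma 2.6.** *If $\boldsymbol\lambda\in\Lambda_m$, then $\sum_kq_k\ge0$ for every chain for $\boldsymbol\lambda$, centred or not.*

*Proof.* We first construct an auxiliary chain whose $2m$ vectors $a_k,u_k$ are linearly independent. Choose $\varepsilon\in(0,1)$ with $\varepsilon\max_k\lambda_k<1$. In $\mathbb R$, put
$$v_0=1,\qquad v_k=\frac{1-\varepsilon\lambda_k}{1+\lambda_k}v_{k-1},\qquad a_k=\varepsilon v_k,\qquad u_k=v_k.$$
The $v_k$ are distinct, so (2.2) holds strictly for $i\ne k$. Embed $\mathbb R$ in $\mathbb R^{2m}$, perturb the $a_k,u_k$ slightly to make them independent, and recompute the $v_k$ from (2.1). The result is still a chain.

Now suppose that some chain has $\sum_kq_k<0$. Form its orthogonal direct sum with a small positive multiple of the auxiliary chain. The new chain still has $\sum_kq_k<0$, and its vectors $a_k,u_k$ are independent. Hence there is a vector $w$ solving the $2m$ linear equations
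$$\langle a_k,v_k+w\rangle=\|a_k\|^2,\qquad\langle u_k,v_k+w\rangle=0.$$
Replacing each $v_k$ by $v_k+w$ gives a centred chain. By (2.6), it satisfies $\|v_0\|^2-\|v_m\|^2=\sum_kq_k<0$. This contradicts $\boldsymbol\lambda\in\Lambda_m$. $\square$

## 3. Main results

We begin with the convergence theorem and its converse, and then compute the step sizes that they describe.

**Theorem 3.1.** *Let the standing assumptions hold, and let $\{x_n\}$ be generated by (1.3). Suppose that the tuples $\boldsymbol\lambda_n/\alpha$ lie in a compact subset of $\Lambda_m$, or of $\Lambda_m^\partial$ if $M=\partial\varphi$. Then $\{x_n\}$ converges strongly to the unique point $p$ with $p=P_\Omega f(p)$.*

*Proof.* Let $\theta<1$ be the contraction constant of $f$. The contraction $P_\Omega f$ has a unique fixed point $p$, and
$$\langle f(p)-p,x-p\rangle\le0,\quad\forall x\in\Omega. \tag{3.1}$$
Put $z_n=y_n^m$. By Lemma 2.5(1), $\|Sz_n-p\|\le\|z_n-p\|\le\|x_n-p\|$. Hence
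$$\|x_{n+1}-p\|\le(1-(1-\theta)\alpha_n)\|x_n-p\|+\alpha_n\|f(p)-p\|.$$
By induction, $\|x_n-p\|\le\max\{\|x_0-p\|,\|f(p)-p\|/(1-\theta)\}$.

Put $\Gamma_n=\|x_n-p\|^2$ and
$$D_n=\gamma_n(\Gamma_n-\|z_n-p\|^2)+\gamma_n(1-\gamma_n)\|x_n-Sz_n\|^2,\qquad b_n=\langle f(x_n)-x_n,x_{n+1}-p\rangle.$$
Both summands of $D_n$ are nonnegative, and $\{b_n\}$ is bounded. We have
$$x_{n+1}=(1-\gamma_n)x_n+\gamma_nSz_n+\alpha_n(f(x_n)-x_n).$$
The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ therefore gives
$$\Gamma_{n+1}\le\Gamma_n-D_n+2\alpha_nb_n. \tag{3.2}$$

Fix $\varepsilon>0$. We claim that there is $\delta>0$ such that, for all large $n$,
$$\Gamma_n\ge\varepsilon\quad\Longrightarrow\quad D_n\ge\delta\ \text{ or }\ b_n\le-\delta. \tag{3.3}$$
Otherwise there is a subsequence along which $\Gamma_n\ge\varepsilon$, $D_n\to0$, $\liminf b_n\ge0$ and $x_n\rightharpoonup x$ for some $x$. By (i)–(iii), $\gamma_n$ is eventually bounded away from $0$ and $1$. So, along this subsequence,
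$$\Gamma_n-\|z_n-p\|^2\to0,\qquad x_n-Sz_n\to0,\qquad x_{n+1}-x_n\to0.$$
Lemma 2.5(2) gives $x\in VI(H,A,M)$ and $z_n-x_n\to0$. Hence $z_n-Sz_n\to0$, and $x\in\Omega$ by Lemma 2.1(4). Now (3.1) yields, along the subsequence,
$$\limsup b_n\le\limsup\big(\langle f(p)-p,x_n-p\rangle-(1-\theta)\Gamma_n\big)\le-(1-\theta)\varepsilon.$$
This contradiction proves (3.3).

By (3.2), (3.3) and $\alpha_n\to0$, for all large $n$ we have $\Gamma_{n+1}\le\Gamma_n+\varepsilon$, and also $\Gamma_{n+1}\le\Gamma_n-\delta\alpha_n$ whenever $\Gamma_n\ge\varepsilon$. Since $\sum_n\alpha_n=\infty$, there are arbitrarily large $n$ with $\Gamma_n<\varepsilon$. From such an index on, $\Gamma_n\le2\varepsilon$. As $\varepsilon$ is arbitrary, $x_n\to p$. $\square$

**Theorem 3.2.** *A tuple $\boldsymbol\lambda$ is admissible if and only if $\boldsymbol\lambda/\alpha\in\Lambda_m$. If it is not admissible, there are data with $\dim H\le2m+1$ for which $\{x_n\}$ stays at a point outside $\Omega$, whatever the weights. If $\lambda_1\ge2\alpha$ or (1.4) fails, such data exist with $M=0$ and $\dim H\le2$.*

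*Proof.* Sufficiency is contained in Theorem 3.1. For the other assertions, it is enough to find $A$, $M$ and $x$ such that
$$0\in VI(H,A,M),\qquad x\notin VI(H,A,M),\qquad\|z\|\ge\|x\|,\ \text{ where }z=T_{\lambda_m}\cdots T_{\lambda_1}x. \tag{3.4}$$
Indeed, $z\ne0$ in that case, and $Sy=\|z\|^{-2}\langle y,z\rangle x$ is nonexpansive with $S0=0$ and $Sz=x$. Taking $f\equiv x$ and $x_0=x$, we get $0\in\Omega$ and $x_n=x\notin\Omega$ for all $n$.

Suppose that $\boldsymbol\lambda\notin\Lambda_m$. Take a nonconstant centred chain with $\|v_m\|\ge\|v_0\|$, and let $H$ be its span. By (2.1), $\dim H\le2m+1$. By (2.2) and (2.3), the assignment $0\mapsto0$, $v_k\mapsto a_k$ is well defined and $1$-inverse-strongly monotone, and the pairs $(0,0)$, $(v_k,u_k)$ form a monotone set. Extend these to $A$ and $M$ by Lemma 2.1. Then $T_{\lambda_k}v_{k-1}=v_k$. Since the chain is not constant, $v_0\notin VI(H,A,M)$. Thus (3.4) holds with $x=v_0$.

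If $\lambda_1\ge2$, take $H=\mathbb R$, $M=0$, $Ay=y^+$ and $x=1$. Then $z=1-\lambda_1\le-1$.

If $\sum_kc_k<0$, take $H=\mathbb C$ regarded as $\mathbb R^2$, $M=0$, $x=1$ and $Ay=\zeta y$, where $\zeta=t+i\sqrt{t-t^2}$ and $0<t<1$. Since $\operatorname{Re}\zeta=|\zeta|^2=t$, the mapping $A$ is $1$-inverse-strongly monotone. For small $t$,
$$|z|^2=\prod_{k=1}^m|1-\lambda_k\zeta|^2=\prod_{k=1}^m(1-c_kt)>1. \tag{3.5}$$
So (3.4) holds in both cases. $\square$

We can now determine all step sizes for the two-step method.

**Theorem 3.3.** *A pair $(\lambda_1,\lambda_2)$ of positive numbers is admissible if and only if*
$$\lambda_1<2\alpha\qquad\text{and}\qquad(\lambda_1-\alpha)^2+(\lambda_2-\alpha)^2\le2\alpha^2.$$

*Proof.* Necessity follows from Theorem 3.2. Conversely, let $\lambda_1<2$ and $c_1+c_2\ge0$, and take a centred chain with $\|v_2\|\ge\|v_0\|$. By (2.6) and (2.8),
$$0\ge\|v_0\|^2-\|v_2\|^2\ge q_1+q_2\ge(c_1+c_2)\|a_1\|^2+\lambda_2^2\|u_2\|^2\ge0.$$
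Equality holds throughout. Hence $\langle a_k,v_k\rangle=\|a_k\|^2$ for $k=0,1$, $q_1=c_1\|a_1\|^2$ and $u_2=0$. By Lemma 2.4 the chain is constant, so $(\lambda_1,\lambda_2)\in\Lambda_2$. $\square$

**Corollary 3.4.** *Let the standing assumptions hold, let $x_0\in H$, and define*
$$\begin{cases}y_n=J_M^{\lambda_n}(x_n-\lambda_nAx_n),\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nSJ_M^{\mu_n}(y_n-\mu_nAy_n).\end{cases}$$
*Suppose that, for some constants $a$ and $b$,*
$$0<a\le\lambda_n\le b<2\alpha,\qquad a\le\mu_n\le\alpha+\sqrt{\alpha^2+\lambda_n(2\alpha-\lambda_n)}.$$
*Then $x_n\to p=P_\Omega f(p)$.*

*Proof.* These inequalities define a compact subset of the region in Theorem 3.3. Apply Theorem 3.1. $\square$

The upper bound on $\mu_n$ always exceeds $2\alpha$. The choice $\lambda_n=\mu_n=\lambda$ gives [11, Theorem 3.1].

For subdifferentials, condition (1.4) remains exact after any number of short steps.

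**Theorem 3.5.** *Let $\lambda_1,\dots,\lambda_{m-1}\in(0,2\alpha)$ and $\lambda_m>0$. Then $\boldsymbol\lambda$ is admissible for subdifferentials if and only if (1.4) holds.*

*Moreover, the largest step occurring in any $m$-tuple admissible for subdifferentials is $(1+\sqrt m)\alpha$. It is attained by $(\alpha,\dots,\alpha,(1+\sqrt m)\alpha)$.*

*Proof.* By Theorem 3.2, every tuple admissible for subdifferentials satisfies (1.4), so its entries are at most $1+\sqrt m$. It remains to show that $\lambda_1,\dots,\lambda_{m-1}<2$ and $\sum_kc_k\ge0$ imply $\boldsymbol\lambda\in\Lambda_m^\partial$.

Take a convex chain with $\|v_m\|\ge\|v_0\|$. By (2.6), $\sum_kq_k\le0$. If $\lambda_m<2$, this forces all $a_k$ and $u_k$ to vanish. So assume $\lambda_m\ge2$, and put
$$t=\min\{\|a_{m-1}\|,\|r_{m-1}\|\},\qquad E_k=\|a_k\|^2+\varphi_k\quad(1\le k\le m-1).$$

We first show that
$$E_k\ge t^2,\qquad1\le k\le m-1. \tag{3.6}$$
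This is clear for $k=m-1$. Let $2\le k\le m-1$. Substituting $a_{k-1}=s_k-u_k$, $a_k=s_k+d_k-u_k$ and $r_k=s_k+d_k$, one verifies the identity
$$\begin{aligned}\|a_{k-1}\|^2+\lambda_k\langle u_k,s_k\rangle={}&\Big(1-\frac{\lambda_k}2\Big)\|a_k\|^2+\frac{\lambda_k}2\|r_k\|^2\\&+\frac{\lambda_k^2}4\|u_k\|^2+\frac{2-\lambda_k}{\lambda_k}\Big\|d_k+\frac{\lambda_k}2u_k\Big\|^2+\frac2{\lambda_k}\sigma_k.\end{aligned}$$
The last three terms are nonnegative. By (2.4), $\varphi_{k-1}\ge\varphi_k+\lambda_k\langle u_k,s_k\rangle$ and $\varphi_k\ge0$. Therefore
$$E_{k-1}\ge\Big(1-\frac{\lambda_k}2\Big)E_k+\frac{\lambda_k}2\|r_k\|^2.$$
Since $\|r_k\|\ge\|r_{m-1}\|\ge t$ by (2.7), backward induction gives (3.6).

For $1\le k\le m-1$ we have $0<c_k\le2\lambda_k$. Hence (2.4), (2.6), (2.8) and (3.6) yield
$$\|v_{k-1}\|^2-\|v_k\|^2\ge q_k+2\lambda_k\varphi_k\ge c_k\|a_k\|^2+2\lambda_k\varphi_k\ge c_kt^2. \tag{3.7}$$

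Next, we estimate the last step. By (2.4), $\varphi_m\ge-\lambda_m\langle u_{m-1},s_m\rangle$. Thus
$$\begin{aligned}\|r_{m-1}\|^2&=\|a_{m-1}\|^2+2\langle u_{m-1},s_m\rangle+\|u_{m-1}-u_m\|^2-\|u_m\|^2\\&\ge\|a_{m-1}\|^2-\frac{2\varphi_m}{\lambda_m}-\|u_m\|^2.\end{aligned}$$
Whichever term attains the minimum defining $t$, it follows that
$$\|a_{m-1}\|^2\le t^2+\|u_m\|^2+\frac{2\varphi_m}{\lambda_m}.$$
Since $c_m\le0$, we obtain
$$\|v_{m-1}\|^2-\|v_m\|^2\ge q_m+2\lambda_m\varphi_m\ge c_mt^2+2\lambda_m\|u_m\|^2+4\varphi_m. \tag{3.8}$$

Adding (3.7) and (3.8) gives
$$0\ge\|v_0\|^2-\|v_m\|^2\ge t^2\sum_kc_k+2\lambda_m\|u_m\|^2+4\varphi_m\ge0.$$
Hence $u_m=0$, and equality holds throughout (3.7) and (3.8). In particular, $q_k=c_k\|a_k\|^2$ for $1\le k\le m-1$, and $\langle a_k,v_k\rangle=\|a_k\|^2$ for $0\le k\le m-1$. By Lemma 2.4, the chain is constant. $\square$

For general maximal monotone $M$, the longest step still tends to infinity with $m$, but with a smaller exponent.

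**Theorem 3.6.** *Let $m\ge2$.*

(1) *If $0<\mu\le\frac25(m-1)^{3/8}\alpha$, then the $m$-tuple $(\alpha,\dots,\alpha,\mu)$ is admissible.*

(2) *Every entry of every admissible $m$-tuple is at most $40m^{3/8}\alpha$.*

*Proof.* (1) Take a centred chain with $\|v_m\|\ge\|v_0\|$. Put $j=m-1$ and $Q=\sum_{k=1}^jq_k$. For $k\le j$ we have $q_k=\|a_{k-1}\|^2+\|u_k\|^2\ge\frac12\|s_k\|^2$. Also $q_k\ge\|a_k\|^2$ by (2.8), and by (2.7),
$$\|s_k\|^2\ge\|s_m\|^2+\sum_{i=k}^j\|d_i\|^2.$$
Summing over $k$, we get
$$\sum_{k=1}^j\|a_k\|^2\le Q,\qquad j\|s_m\|^2+\sum_{k=1}^jk\|d_k\|^2\le2Q.$$
Since $\|a_k\|^2-\|a_{k-1}\|^2\le2\|a_k\|\|d_k\|$, the Cauchy–Schwarz inequality gives
$$\begin{aligned}j\|a_j\|^2&=\sum_{k=1}^j\Big(\|a_k\|^2+(k-1)\big(\|a_k\|^2-\|a_{k-1}\|^2\big)\Big)\\&\le Q+2\sqrt j\sum_{k=1}^j\|a_k\|\sqrt k\,\|d_k\|\le Q+2\sqrt{2j}\,Q\le4\sqrt j\,Q.\end{aligned}$$
Therefore $\|a_j\|\|s_m\|\le2\sqrt2\,j^{-3/4}Q$. Using $u_m=s_m-a_j$, we find
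$$q_m=2\mu\|a_j\|^2-2\mu^2\langle a_j,s_m\rangle+\mu^2\|s_m\|^2\ge-4\sqrt2\,\mu^2j^{-3/4}Q\ge-\frac{16\sqrt2}{25}Q.$$
On the other hand, $Q+q_m\le0$ by (2.6). As $16\sqrt2<25$, we conclude that $Q=0$. All $s_k$ then vanish, so the chain is constant.

(2) Let $\boldsymbol\lambda\in\Lambda_m$, fix an index $l$, and put $\mu=\lambda_l$ and $h=m^{1/4}\ge1$. By Theorem 3.2, (1.4) holds. The triangle inequality in $\mathbb R^m$ gives
$$\sum_k\lambda_k^2\le4m=4h^4,\qquad\mu\le2h^2. \tag{3.9}$$
We construct a chain in $\mathbb R^2$ and apply Lemma 2.6 to it.

Let $e=(\frac1{8h},\frac12)$ and $Ax=\langle e,x\rangle^+e$. Since $\|e\|\le1$, the mapping $A$ is $1$-inverse-strongly monotone, and
$$A(\xi,0)=\Big(\frac{\xi^+}{64h^2},\frac{\xi^+}{16h}\Big).$$
Put $\xi_{l-1}=16h^2$. By the intermediate value theorem, we can successively choose $\xi_{k-1}<\xi_k$, for $k=l-1,\dots,1$, so that
$$\xi_k=\xi_{k-1}+\lambda_k\Big(1-\frac{\xi_{k-1}^+}{64h^2}\Big).$$
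In particular, $\xi_k-\xi_{k-1}\ge\frac34\lambda_k$. Define
$$v_k=(\xi_k,0)\quad(0\le k<l),\qquad u_k=(-1,-\eta_k),\quad\eta_k=\frac{\xi_{k-1}^+}{16h}\in[0,h]\quad(1\le k<l),$$
$$v_l=\Big(16h^2+\frac\mu4,-\frac\mu4\Big),\qquad u_l=\Big(-\frac12,\frac14-h\Big),\qquad w=(32h^2,-8h).$$
Put $a_k=Av_k$. Then $a_{l-1}=(\frac14,h)$, and (2.1) holds for $1\le k\le l$. Note also that $Aw=0$.

The pairs $(v_1,u_1),\dots,(v_l,u_l),(w,0)$ form a monotone set. Indeed, for $1\le i,k<l$,
$$\begin{aligned}\langle u_i-u_k,v_i-v_k\rangle&=0,\\ \langle u_l-u_k,v_l-v_k\rangle&=\tfrac12\big(16h^2-\xi_k+\tfrac\mu4\big)+\tfrac\mu4\big(h-\eta_k-\tfrac14\big)\ge\tfrac\mu{16},\\ \langle u_k,v_k-w\rangle&=32h^2-\xi_k-8h\eta_k\ge8h^2,\\ \langle u_l,v_l-w\rangle&=2h+\tfrac\mu{16}(4h-3)>0.\end{aligned}$$
Extend this set to a maximal monotone mapping $M$. Complete the chain by putting $v_k=T_{\lambda_k}v_{k-1}$ for $k>l$, with $a_{k-1}=Av_{k-1}$ and with $u_k\in Mv_k$ given by (2.1).

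We estimate the terms
$$q_k=2\lambda_k\|a_{k-1}\|^2+\lambda_k^2\big(\|u_k\|^2-\|a_{k-1}\|^2\big)$$
in three ranges. Note that $\|a_{k-1}\|^2\le\frac{17}{16}h^2$ for $k\le l$.

For $k<l$, we have $\|u_k\|^2-\|a_{k-1}\|^2\le1$. Moreover, $a_{k-1}=0$ unless $\xi_{k-1}>0$, and the steps $\lambda_k$ with $k<l$ and $\xi_{k-1}>0$ have sum at most $\frac43\cdot16h^2$. By (3.9),
$$\sum_{k<l}q_k\le2\cdot\frac{17}{16}\cdot\frac{64}3h^4+4h^4\le50h^4.$$

For $k=l$, we have $\|u_l\|^2-\|a_{l-1}\|^2=\frac14-\frac h2\le-\frac h4$. Hence
$$q_l\le5h^4-\frac{\mu^2h}4.$$

For $k>l$, we use $Aw=0$ and $0\in Mw$. These show that replacing each $v_k$ by $v_k-w$ gives a centred chain. By (2.6) and (3.9),
$$\sum_{k>l}q_k\le\|v_l-w\|^2=\Big(16h^2-\frac\mu4\Big)^2+\Big(8h-\frac\mu4\Big)^2\le320h^4.$$

Lemma 2.6 now gives $0\le375h^4-\mu^2h/4$. Thus $\mu^2\le1500m^{3/4}$, and $\mu\le40m^{3/8}$. $\square$

**Remark 3.7.** For $m=2$, Theorems 3.2 and 3.3 show that the two notions of admissibility coincide. For large $m$, Theorems 3.5 and 3.6 show that they differ. The constants in Theorem 3.6 are not optimized, and we do not have a closed formula for the whole set $\Lambda_m$ when $m\ge3$.

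## 4. Applications

Our first two applications enlarge the step sizes in the schemes of [11, Section 4].

**Theorem 4.1.** *Let $C\subset H$ be nonempty, closed and convex. Let $A:C\to H$ be $\alpha$-inverse-strongly monotone, $S:C\to C$ nonexpansive and $f:C\to C$ a contraction, with $\Omega=F(S)\cap VI(C,A)\ne\emptyset$. Assume (i)–(iii), and let $\lambda_1,\dots,\lambda_{m-1}\in(0,2\alpha)$ and $\lambda_m>0$ satisfy (1.4). For $x_0\in C$, define*
$$\begin{cases}y_n^0=x_n,\qquad y_n^k=P_C(y_n^{k-1}-\lambda_kAy_n^{k-1}),\quad1\le k\le m,\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nSy_n^m.\end{cases}$$
*Then $x_n\to p=P_\Omega f(p)$.*

*Proof.* Extend $A$ to $H$ by Lemma 2.1(2), replace $S$ and $f$ by $SP_C$ and $fP_C$, and take $M$ as in (II). The iterates stay in $C$, so they are unchanged. Moreover, $F(SP_C)=F(S)$ and $VI(H,A,M)=VI(C,A)$. Apply Theorem 3.5. $\square$

A mapping $R:H\to H$ is *$\kappa$-strictly pseudocontractive*, where $0\le\kappa<1$, if
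$$\|Rx-Ry\|^2\le\|x-y\|^2+\kappa\|(I-R)x-(I-R)y\|^2,\quad\forall x,y\in H.$$
Expanding the left side shows that $I-R$ is then $\frac{1-\kappa}2$-inverse-strongly monotone.

**Theorem 4.2.** *Let $R,S,f:H\to H$ be, respectively, $\kappa$-strictly pseudocontractive, nonexpansive and a contraction, with $\Omega=F(S)\cap F(R)\ne\emptyset$. Assume (i)–(iii), and let $\lambda_1,\dots,\lambda_{m-1}\in(0,1-\kappa)$ and $\lambda_m>0$ satisfy*
$$\sum_{k=1}^m\lambda_k(1-\kappa-\lambda_k)\ge0.$$
*For $x_0\in H$, define*
$$\begin{cases}y_n^0=x_n,\qquad y_n^k=(1-\lambda_k)y_n^{k-1}+\lambda_kRy_n^{k-1},\quad1\le k\le m,\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nSy_n^m.\end{cases}$$
*Then $x_n\to p=P_\Omega f(p)$.*

*Proof.* Apply Theorem 3.5 with $A=I-R$, $M=0$ and $2\alpha=1-\kappa$. $\square$

Finally, we obtain the exact convergence region of the plain forward-backward method with two alternating step sizes.

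**Theorem 4.3.** *Let $\lambda,\mu>0$, and consider*
$$w_{2n+1}=J_M^\lambda(w_{2n}-\lambda Aw_{2n}),\qquad w_{2n+2}=J_M^\mu(w_{2n+1}-\mu Aw_{2n+1}).$$
*The following are equivalent.*

(1) *The sequence $\{w_n\}$ converges weakly to a solution of (1.1) for every $H$, every $w_0\in H$, and all $\alpha$-inverse-strongly monotone $A$ and maximal monotone $M$ with $VI(H,A,M)\ne\emptyset$.*

(2) *$(\lambda-\alpha)^2+(\mu-\alpha)^2\le2\alpha^2$ and $(\lambda,\mu)\ne(2\alpha,2\alpha)$.*

*Proof.* We may take $\alpha=1$. If the inequality in (2) fails, the example in (3.5) gives an unbounded sequence. If $\lambda=\mu=2$, the data $H=\mathbb R$, $A=I$, $M=0$, $w_0=1$ give $w_n=(-1)^n$. Thus (1) implies (2).

If (2) holds, one of the two steps is less than $2$. Discarding $w_0$ if necessary, we may assume that $\lambda<2$. Then $(\lambda,\mu)\in\Lambda_2$ by Theorems 3.2 and 3.3. By Lemma 2.5(1), $\{\|w_{2n}-p\|\}$ is nonincreasing for every $p\in VI(H,A,M)$. By Lemma 2.5(2), all weak cluster points of $\{w_{2n}\}$ solve (1.1), and $w_{2n+1}-w_{2n}\to0$. Now (1) follows from Lemma 2.1(5). $\square$
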